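# Noisy federated students reveal the clean data: a cubic law for the number of students

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the federated Hopfield model of Catania et al., $y$ students learn from independently corrupted copies of $M=\alpha N$ binary examples of length $N$, and a large federation is predicted to regain the noise-free learning threshold. We determine how much further this denoising can go. Fix a paramagnetic teacher and a flip probability strictly between $0$ and $1/2$. For $\log N\ll\alpha\ll N$, order $\alpha^3$ students are necessary and sufficient to reconstruct all the clean examples, up to sign and to any fixed accuracy, from the students' Hebbian matrices. At the same loads, no number of noise-free students suffices. Sufficiency extends to bounded loads with a bounded number of students. It comes from a rule that turns pairwise students into a four-body associative memory, which is efficient given a nearby cue and uses exhaustive search otherwise. Necessity holds for every procedure. With polynomially many students, reconstruction is exact and takes polynomial time.

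---

**Introduction—** Federated learning lets clients train together by exchanging model parameters instead of data [1]. What those parameters retain about the data sets a limit both on what the federation can learn and on what it can keep private.

Catania, Decelle, Manzan, Seoane and Tantari [2] introduced a model in which this question can be made precise. In their student-dependent noise (SDN) scenario, a teacher generates one dataset, and each of $y$ ferromagnetically coupled Hopfield students receives a copy with its own random bit flips. Their replica calculation shows that, as $y\to\infty$, the threshold for recovering the teacher's pattern returns to its noise-free value. For that task clean data cannot be outperformed, because the clean Hebbian matrix is a sufficient statistic for the pattern. It is natural to expect that a large noisy federation is, in general, at best equivalent to one clean student.

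Earlier work is consistent with this expectation. Hebbian learning from noisy examples [3,4] and the federated scheme of Ref. [5] add all copies into a single matrix, whose mean is proportional to the clean one. Recovering binary examples from one Hebbian matrix has been studied by semidefinite programming for $M=O(\sqrt N)$ [6] and by replica methods at small $\alpha$ [7]. For Gaussian corruption the expectation is correct: any number of noisy Gram matrices identifies only the clean Gram matrix [8].

Here we show that it fails for bit flips, and we find the size of the failure. A federation of $y$ noisy students retains order $y^{1/3}N$ clean examples and no more, provided $\log^3N\ll y\ll N^3$. Without noise the limit is $O(N\log N)$ for every $y$. The underlying principle, that non-Gaussian cumulants remove a rotational ambiguity, comes from independent component analysis [9]. Repeated random encodings of a dataset are also known to enable attacks in other settings [10]. To our knowledge, the effect on Hebbian students and both sides of the cubic law are new. Proofs are in the Supplemental Material (SM).

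**Definition of the model and reconstruction tasks—** A teacher with pattern $\hat\xi\in\{\pm1\}^N$ draws independent examples $s^1,\dots,s^M\in\{\pm1\}^N$ from
$$P(s)\propto\exp[\hat\beta(\hat\xi\cdot s)^2/2N].$$
They form the rows of a matrix $S$. Student $u$ receives the matrix $X^u$ with entries $\eta_i^{u\mu}=s_i^\mu\chi_i^{u\mu}$, where the $\chi$'s are independent signs of mean $r$. Its Hebbian matrix is
$$J^u_{ij}=\sum_\mu\eta_i^{u\mu}\eta_j^{u\mu}\quad(i\ne j),\qquad J^u_{ii}=0 .$$
The students' binary weights follow the measure of Ref. [2],
$$P(\xi\mid\mathbf J)\propto\exp\Big(\frac\beta N\sum_{u,\,i<j}J^u_{ij}\xi^u_i\xi^u_j+\frac\gamma y\sum_{i,\,u<v}\xi_i^u\xi_i^v\Big).\tag{1}$$
For $\beta>0$, this measure determines and is determined by $\mathbf J=(J^1,\dots,J^y)$. We therefore consider an observer who knows $\mathbf J$ and the control parameters. This is exactly what unlimited sampling of the weights reveals.

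Write $m_\mu(v)=s^\mu\cdot v/N$. We study two tasks.

**(i) Reconstruction.** The observer outputs a list $\mathcal L$ of at most $M$ binary vectors. Since $\mathbf J$ is blind to the order and signs of the examples, success is measured by
$$Q=\frac1M\sum_\mu\mathbb E\max_{v\in\mathcal L}m_\mu(v)^2 .$$

**(ii) Retrieval.** The observer also receives a corrupted example, called the cue, and must correct it.

Unless stated otherwise, $r\in(0,1)$ and $\hat\beta\in[0,1)$ are fixed, and $c,C$ are positive constants depending only on them. "With high probability" refers to $N\to\infty$.

**Cumulants of the Hebbian matrices—** Given $S$, the mean of $J_{ij}$ is $r^2\sum_\mu s^\mu_is^\mu_j$, so it carries only the clean Hebbian matrix. The fluctuations carry more. For distinct sites, their third joint cumulant is
$$\kappa(J_{ij},J_{ik},J_{il})=-2r^4(1-r^2)\sum_\mu s_i^\mu s_j^\mu s_k^\mu s_l^\mu .\tag{2}$$
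The prefactor vanishes at $r=1$. The sum is the coupling of a four-body associative memory [11] storing the clean examples, whose local field we write as
$$h_i(v)=\sum_\mu s_i^\mu\, m_\mu(v)^3 .$$

To extract this field, form $y'=\lfloor y/3\rfloor$ triples of students and set $D^t=J^{3t-2}+J^{3t-1}-2J^{3t}$. This combination cancels the mean and keeps a third cumulant. For a small constant $\omega_0$, define
$$\hat h_i(v)=-\frac{1}{2r^4(1-r^2)(\omega N)^3}\,\frac1{y'}\sum_{t=1}^{y'}\sin\big(\omega(D^tv)_i\big),\qquad\omega=\frac{\omega_0}{N\sqrt{1+\alpha}}.\tag{3}$$

**Results—**

**(i) Order $\alpha^3$ students suffice.**

**Theorem 1.** *For each $\varepsilon\in(0,1)$ there are $\omega_0,c_\varepsilon,C_\varepsilon>0$ such that, if $\alpha\le c_\varepsilon N$ and $y\ge C_\varepsilon(1+\alpha)^3$, the following hold with high probability.*

*(a) For every $v\in\{\pm1\}^N$, we have $N^{-1}\sum_i|\hat h_i(v)-h_i(v)|\le\varepsilon$.*

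*(b) From any cue with at most $N/40$ errors, $\lceil\log_2(1/\varepsilon)\rceil$ iterations of $v\mapsto\operatorname{sign}\hat h(v)$ leave at most $\varepsilon N$ errors.*

*(c) Without cues, exhaustive search returns $M$ vectors $v^\mu$, one for each example, with $|m_\mu(v^\mu)|\ge1-\varepsilon$.*

At the bounded loads of Ref. [2], the required number of students is thus independent of $N$.

**(ii) Order $\alpha^3$ students are necessary.**

**Theorem 2.** *For $N\ge2$, $\alpha\le N$ and every $y$, the mutual information satisfies*
$$I(S;\mathbf J)\le CN^2\Big(\log N+\frac y{\alpha^2}\Big).\tag{4}$$
*Every observer, even one who knows $\hat\xi$, has*
$$Q\le C\Big(\frac{\log N}\alpha+\frac y{\alpha^3}\Big).\tag{5}$$
*If the bracket in (5) is below a suitable constant, no retrieval rule reduces independent cue errors of rate $2\%$ to a mean rate of $1\%$.*

*For $r=1$, these statements hold with the terms containing $y$ removed. An observer who sees only $\sum_uJ^u$ has $Q\le C\log(Ny)/\alpha$.*

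For $\log N\ll\alpha\ll N$, the two theorems give the following picture.

| Observation | Optimal $Q$ |
|---|---|
| Any number of noise-free students | $\to0$ |
| Average of polynomially many noisy Hebbian matrices | $\to0$ |
| $y\ll\alpha^3$ noisy students | $\to0$ |
| $y\gg\alpha^3$ noisy students | $\to1$ |

The first two rows are counting bounds in the spirit of Ref. [12]. Counting alone would allow each noisy student to contribute order $N^2\log N$ bits. The content of (4) is that a student contributes only $O(N^2/\alpha^2)$ beyond the clean Hebbian matrix, even when its integer entries are known exactly.

We expose the data one column at a time, as Bubeck and Ganguly did for Wishart matrices [13]. Their entropic central limit theorem requires a density, and its error of order $N/\alpha$ per column would only give $y\gtrsim\alpha^2$. We obtain $N/\alpha^2$ for our lattice variables, using a Fourier argument whose treatment of high frequencies is related to Ref. [14].

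**(iii) Exact and efficient reconstruction.** Equation (2) extends to all even orders, which makes standard tensor decomposition [15] applicable.

**Theorem 3.** *For each $p>0$ there is $C_p$ such that, if $M\le N^p$ and $y\ge N^{C_p}$, a polynomial-time algorithm recovers all examples exactly from $\mathbf J$, up to order and signs, with high probability.*

The same identity gives a teacher whose pattern can be learned only from noisy students.

**Proposition 4.** *Fix $N\ge7$, draw $\hat\xi$ uniformly, and replace the teacher by*
$$P(s)=2^{-N}\Big[1+\frac12\binom N6^{-1}\sum_{|\mathcal V|=6}\ \prod_{i\in\mathcal V}\hat\xi_is_i\Big].$$
*Let $M\to\infty$. For $r=1$ and any $y$, the optimal probability of identifying $\pm\hat\xi$ from $\mathbf J$ tends to the guessing value $2^{1-N}$. For fixed $0<r<1$ and $y\ge M^{11}$, it tends to one.*

**Reconstruction from the sampler—** In Ref. [2], the measure (1) is sampled as a restricted Boltzmann machine. A sweep draws unit-variance Gaussians $x_{u\mu}$ and $z_i$ with means $\sqrt{\beta/N}\,\eta^{u\mu}\cdot\xi^u$ and $\sqrt{\gamma/y}\sum_u\xi_i^u$. It then draws each new weight with mean
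$$\tanh\Big(\sqrt{\beta/N}\sum_\mu\eta_i^{u\mu}x_{u\mu}+\sqrt{\gamma/y}\,z_i\Big).$$
The means and covariances of these Gaussian fields depend on the data only through $\mathbf J$. Theorem 2 therefore covers any record of the weights and the shared variables $z$, however long. Conversely, a polynomial record is enough to apply Theorems 1 and 3.

**Proposition 5.** *Let $M$ and $y$ be polynomial in $N$. Suppose $\alpha$ is bounded below, $\beta\alpha$ lies between two positive constants, and $\gamma\ge0$ is bounded. Observe the weights before and after one sweep, in independent runs started from independent uniform weights. Then $O(NM^2\log N)$ runs determine $\mathbf J$ exactly, in polynomial time and with high probability.*

These assumptions include every fixed positive load, positive temperature and finite coupling.

**Discussion—** The denoising found in Ref. [2] extends from the teacher's pattern to every individual example. For $\log N\ll\alpha\ll N$, it costs order $\alpha^3$ students. In this range, keeping the students separate is strictly more powerful than averaging their Hebbian matrices, and corrupting their data enables a reconstruction that is impossible with clean data. Exchanging only weights is therefore not in itself a privacy guarantee in the SDN scenario.

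We have not determined the constant in the cubic law or its dependence on $r$. We also do not know how few students allow efficient reconstruction without a cue, and the exponent in Theorem 3 is not optimized. Finally, our observer processes the students' outputs: we do not claim that the measure (1) itself concentrates on the examples.

**References**

[1] H. B. McMahan et al., *Communication-efficient learning of deep networks from decentralized data*, AISTATS (2017).
[2] G. Catania, A. Decelle, G. Manzan, B. Seoane, D. Tantari, *A solvable model for unsupervised federated learning*, arXiv:2606.13045.
[3] J. F. Fontanari, J. Phys. France **51**, 2421 (1990).
[4] E. Agliari, F. Alemanno, A. Barra, G. De Marzo, Neural Networks **148**, 232 (2022).
[5] A. Alessandrelli, F. Durante, A. Ladiana, A. Lepre, arXiv:2603.19902.
[6] R. Kueng, J. A. Tropp, SIAM J. Math. Data Sci. **3**, 544 (2021).
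[7] F. Camilli, M. Mézard, Phys. Rev. E **107**, 064308 (2023).
[8] T. Pumir, A. Singer, N. Boumal, arXiv:1907.01145.
[9] P. Comon, Signal Processing **36**, 287 (1994).
[10] N. Carlini et al., *Is private learning possible with instance encoding?*, IEEE S&P (2021).
[11] P. Baldi, S. Venkatesh, Phys. Rev. Lett. **58**, 913 (1987); D. Krotov, J. J. Hopfield, NeurIPS (2016).
[12] Y. Abu-Mostafa, J. St. Jacques, IEEE Trans. Inf. Theory **31**, 461 (1985).
[13] S. Bubeck, S. Ganguly, arXiv:1509.03258.
[14] C. Franks, M. Saks, arXiv:1807.04318.
[15] S. Leurgans, R. Ross, R. Abel, SIAM J. Matrix Anal. Appl. **14**, 1064 (1993).
[16] R. Vershynin, arXiv:1011.3027.
[17] S. Boucheron, G. Lugosi, P. Massart, Ann. Probab. **31**, 1583 (2003).
[18] S. Bobkov, F. Götze, J. Funct. Anal. **163**, 1 (1999).
[19] V. Leonov, A. Shiryaev, Theory Probab. Appl. **4**, 319 (1959).
[20] R. Bhattacharya, R. Ranga Rao, *Normal Approximation and Asymptotic Expansions* (Wiley, 1976).
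[21] P. Auer, M. Herbster, M. Warmuth, *Exponentially many local minima for single neurons*, NeurIPS (1995).

---

# Appendix: Supplemental Material

## A. Preliminary estimates

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm, and put $\ell_k=\log(eM/k)$.

**The teacher.** By the Hubbard–Stratonovich transformation, the entries of an example are conditionally independent with means $\tau\hat\xi_i$. Here $\tau=\tanh(z\sqrt{\hat\beta/N})$, and $z$ has density proportional to $e^{-z^2/2}\cosh^N(z\sqrt{\hat\beta/N})$. This density is even and $(1-\hat\beta)$-strongly log-concave, so $\mathbb Ee^{t\tau}\le e^{Ct^2/N}$. Applying Hoeffding's lemma conditionally, an example $s$ and its noisy copy $\eta$ satisfy
$$\mathbb E\,e^{w\cdot s+w'\cdot\eta}\le e^{C(|w|^2+|w'|^2)}.\tag{A1}$$

**Matrix norms.** Let $A$ be $M\times n$, with $n\le2N$ and independent centered rows that are subgaussian as in (A1). The standard net bound [16] gives $P(\|A\|^2>C(M+N+t))\le e^{-t}$. Hence
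$$\mathbb Ee^{t\|A\|^2}\le e^{Ct(M+N)}\qquad(0\le t\le c).\tag{A2}$$
Since $\binom Mk\le e^{k\ell_k}$, a union bound shows that, with probability at least $1-e^{-N}$, every set $\mathcal I$ of $k\ge1$ rows satisfies
$$\|A_{\mathcal I}\|^2\le C(N+k\ell_k).\tag{A3}$$
If the rows are identically distributed with covariance $\succeq2c_0$, and $M/N$ is large enough, then $A^TA\succeq c_0M$ with probability at least $1-2e^{-cM}$ [16].

**An exponential inequality.** We use
$$\mathbb Ee^{F-\mathbb EF}\le\mathbb Ee^{2|\nabla F|^2}\tag{A4}$$
in two settings. For independent bits, $|\nabla F|^2$ is the sum of the squared changes under single flips [17, Theorem 2]. For Lipschitz functions of independent Gaussians of variance at most one, $\nabla$ is the usual gradient [18].

## B. Emulation of the four-body memory: proof of Theorem 1

Put $a=1+\alpha$, $\lambda=\omega N=\omega_0/\sqrt a$ and $c_r=2r^4(1-r^2)$. In this section $\|x\|_q=(N^{-1}\sum_i|x_i|^q)^{1/q}$. Fix $\delta>0$, small in terms of $\varepsilon$.

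### 1. Geometry of the examples

With high probability $S$ satisfies (A3), so $\|S\|^2\le CaN$. By (A1) and a union bound, for any polynomial $M$ we also have, with high probability,
$$|m_\mu(s^\nu)|\le N^{-1/3}\qquad(\mu\ne\nu).\tag{B1}$$
Fix such an $S$. Take any real $w$ with $|w|^2=N$, and order its overlaps by decreasing modulus. Then $\sum_\mu m_\mu^2\le Ca$, and (A3) gives $m_{(j)}^2\le C(1/j+\ell_j/N)$. Since $\sum_j\ell_j^2\le CM$,
$$\sum_{j>k}m_{(j)}^4\le C/k+CM/N^2\le\delta/2$$
for a large constant $k$ and small $c_\varepsilon$. Gershgorin's theorem and (B1) give $\sum_{j\le k}m_{(j)}^2\le1+o(1)$. Writing $m=m_{(1)}$, we obtain
$$\sum_{j\ge2}m_{(j)}^4\le\min(m^2,1-m^2)(1-m^2)+\delta,\qquad\Phi(w):=\sum_\mu m_\mu^4\le m^2+\delta\le2 .\tag{B2}$$
For any coefficients $b_\mu$, duality and Hölder's inequality now give
$$\Big\|\sum_\mu b_\mu s^\mu\Big\|_2=\sup_w\sum_\mu b_\mu m_\mu(w)\le\min\Big\{C\sqrt a\,|b|,\ 2^{1/4}\Big(\sum_\mu|b_\mu|^{4/3}\Big)^{3/4}\Big\}.\tag{B3}$$
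In particular, $\|h(v)\|_2\le2$.

### 2. Mean of the estimator

Fix $v\in\{\pm1\}^N$. Put $k_{\mu i}=Nm_\mu(v)-s_i^\mu v_i$ and
$$\phi(x)=\arctan(r\tan x)=rx+\tfrac13r(1-r^2)x^3+O(x^5).$$
The variable $\sum_{j\ne i}\eta_j^\mu v_j$ has characteristic function $\varrho^{N-1}e^{\mathrm ik_{\mu i}\phi(\omega)}$ at $\omega$, where $\varrho^2=1-(1-r^2)\sin^2\omega$. Multiplying that variable by the independent sign $\eta_i^\mu$ and summing over examples gives
$$\mathbb E_\chi e^{\mathrm i\omega(Jv)_i}=\prod_\mu\varrho^{N-1}\Big[\cos\big(k_{\mu i}\phi(\omega)\big)+\mathrm irs_i^\mu\sin\big(k_{\mu i}\phi(\omega)\big)\Big].$$
Use this formula at $\omega,\omega,-2\omega$. For small $\omega_0$, it gives $\mathbb E_\chi\sin(\omega(Dv)_i)=R_i\sin\Theta_i$, where
$$\Theta_i=\sum_\mu s_i^\mu f(k_{\mu i}),\qquad f(k)=2\phi(k\phi(\omega))-\phi(k\phi(2\omega)),$$
$$1\ge R_i\ge\exp\Big[-C\omega^2\sum_\mu(N+k_{\mu i}^2)\Big]\ge1-C\omega_0^2 .$$
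For $|k|\le N$, Taylor expansion yields
$$f(k)=-c_r\omega^3k^3+O(\omega^3|k|+\omega^5|k|^5),\qquad|f'(k)|\le C\omega^3(1+k^2).$$
Replacing $k_{\mu i}$ by $Nm_\mu$ thus changes $\Theta_i$ by at most $C\lambda^3a/N$. The two remainders in $f(Nm_\mu)$ are $O(\lambda^3|m_\mu|/N^2)$ and $O(\lambda^5|m_\mu|^3)$. Applying the first and second bounds in (B3), respectively, we get
$$\|\Theta+c_r\lambda^3h\|_2\le C\lambda^3(a/N+\omega_0^2),\qquad\|\Theta\|_2\le C\lambda^3 .$$
Since $|\sin x-x|\le x^2$, it follows that
$$\|\mathbb E_\chi\hat h(v)-h(v)\|_1\le C(a/N+\omega_0^2)\le\delta/2\tag{B4}$$
for small $\omega_0$ and $c_\varepsilon$.

### 3. Fluctuations

For $v,w\in\{\pm1\}^N$ and one triple, let
$$F=\sum_iw_i\sin(\omega(Dv)_i),\qquad q_i=w_i\cos(\omega(Dv)_i).$$
Flip $\eta_j^\mu$ in one of the three copies. For $i\ne j$, this changes $(Dv)_i$ by $\eta_i^\mu$ times a factor of modulus at most $4$ that does not depend on $i$. It changes $(Dv)_j$ by at most $4(|\eta^\mu\cdot v|+1)$. Expanding the sines with $i\ne j$ to second order and using $\omega N\le1$, we see that $F$ changes by at most
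$$C\omega\big(|\eta^\mu\cdot q|+|\eta^\mu\cdot v|+1\big).$$
Summing the squares gives $|\nabla F|^2\le C\lambda^2\sum_{u=1}^3\|X^u\|^2$. Apply (A4), and then (A2) to $X^u-rS$. This yields
$$\log\mathbb E_\chi e^{t(F-\mathbb E_\chi F)}\le Ct^2\lambda^2aN\le Ct^2N\qquad(|t|\le c).$$
The average of $F$ over $y'$ triples therefore exceeds its mean by $c_r\lambda^3\delta N/2$ with probability at most $\exp(-cy'\lambda^6\delta^2N)$. For $y\ge C_\varepsilon a^3$, this permits a union bound over all $4^N$ pairs $(v,w)$. Maximizing over $w$ and adding (B4) gives
$$\max_v\|\hat h(v)-h(v)\|_1\le\delta ,$$
which proves (a).

### 4. Retrieval and reconstruction

Suppose $v$ differs from $s^\nu$ on a fraction $d\le1/40$ of the sites. By (B1), its largest overlap is $m=1-2d$. Equations (B2) and (B3) give
$$\|h-m^3s^\nu\|_2^2\le\sqrt2\,(16d^2+\delta)^{3/2}.$$
A wrong sign after the update requires $|h_i-m^3s_i^\nu|\ge m^3/2$ or $|\hat h_i-h_i|\ge m^3/2$. By Markov's inequality, the new error fraction is at most
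$$500d^3+C\delta\le d/2+C\delta.$$
For small $\delta$ this stays below $1/40$, and iteration proves (b).

For (c), accept $v$ if $v\cdot\hat h(v)/N\ge1-\delta$. Since $v\cdot h(v)/N=\Phi(v)$, every example is accepted. By (B2), every accepted vector has absolute overlap at least $1-3\delta$ with some example. Two accepted vectors near the same example have absolute overlap at least $1-6\delta$. Two near different examples have absolute overlap at most $6\delta+N^{-1/3}$. A maximal accepted set with pairwise absolute overlaps below $1/2$ therefore contains exactly one vector per example. ∎

## C. Information carried by one student: proof of Theorem 2

If $\alpha<C_0\log N$, then (4) follows from $H(S)\le MN$. We may thus assume that $N$ is large and $C_0\log N\le\alpha\le N$. The constant $C_0$ is chosen after all the others. We will use $N/\alpha^2\ge1/\alpha\ge1/N$ to absorb small errors.

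### 1. Reduction to one column

Let $G=S^TS$. The students are independent given $S$, so
$$I(S;\mathbf J)\le H(G)+y\,I(S;J^1\mid G),\qquad H(G)\le N^2\log(2M+1).\tag{C1}$$
Let $s_i,\eta_i\in\{\pm1\}^M$ be the columns of $S$ and $X^1$. Let $A^{(i)}$ have columns $s_j$ for $j\ne i$ and $\eta_j$ for $j<i$. Set
$$Y_i=\tfrac12A^{(i)T}(s_i-\eta_i),\qquad\mathcal F_i=(G,Y_1,\dots,Y_{i-1}).$$
By induction, $\mathcal F_i$ determines all inner products among $s_1,\dots,s_N,\eta_1,\dots,\eta_{i-1}$, except possibly the products $s_j\cdot\eta_j$. Indeed, it then determines $A^{(i)T}s_i$, so $Y_i$ supplies $A^{(i)T}\eta_i$.

In particular, $\mathcal F_{N+1}$ determines $J^1$. Also, $(A^{(i)},s_i)$ determines $(S,\mathcal F_i)$. The chain rule gives
$$I(S;J^1\mid G)\le\sum_i\big[H(Y_i\mid\mathcal F_i)-H(Y_i\mid A^{(i)},s_i)\big].\tag{C2}$$
It suffices to bound each bracket by $CN/\alpha^2$.

Fix $i$ and drop it from the notation. The matrix $A$ has rows $A_\mu$ and $n$ columns, with $N-1\le n\le2N$. Put $K=A^TA$ and $\sigma^2=(1-r^2)/4$. Given $(A,s)$, the vector $Y$ has covariance $\sigma^2K$ and mean $\frac{1-r}2A^Ts$. This mean is determined by $\mathcal F$. Moreover, $Y$ lies in the lattice $\Lambda\subset\mathbb Z^n$ of vectors whose coordinates all have the same parity.

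Let $\hat K$ be $K$ with each entry $s_j\cdot\eta_j$ replaced by $rM$. It is determined by $\mathcal F$, and $\mathbb E\|K-\hat K\|_F^2\le2NM$.

### 2. A typical event

The event $|\tau|\le1/2$ has probability at least $1/2$. Given such a $\tau$, a row of $A$ consists of independent blocks of one or two signs, and each block takes each of its values with probability at least $c$. The row covariance is therefore $\succeq2c_0$ for some $c_0>0$.

Multiplying the characteristic functions of the blocks also gives, on $\mathcal B=[-\pi/2,\pi/2]^n$,
$$|\mathbb E\cos(A_1\cdot\vartheta)|\le1-c\min(|\vartheta|^2,1).$$
Shifting $\vartheta$ by $\pi e_1$ reverses the sign of the cosine, and (A1) gives $\mathbb E\cos(A_1\cdot\vartheta)\ge1-C|\vartheta|^2$. Hence, throughout $\mathcal D=\mathcal B\cup(\pi e_1+\mathcal B)$,
$$\mathbb E\sin^2(A_1\cdot\vartheta/2)\ge c\min(|\vartheta|^2,1).$$
Define
$$\Omega=M^{n/2}\int_{\vartheta\in\mathcal D,\ |\vartheta|^2\ge C_1/\alpha}\exp\Big[-\sigma^2\sum_\mu\sin^2(A_\mu\cdot\vartheta/2)\Big]d\vartheta .$$
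By independence of the rows, the mean of the integrand is at most $e^{-cM\min(|\vartheta|^2,1)}$. For large $C_1$ and $C_0$, this gives
$$\mathbb E\Omega\le C^ne^{-cC_1N/2}+(CM)^{n/2}e^{-cM}\le e^{-2N}.$$
Let $\mathcal E$ be the event that $A$ satisfies (A3) and
$$K\succeq c_0M,\qquad\|K-\hat K\|\le c_0M/2,\qquad\Omega\le e^{-N}.$$
Here $\|K-\hat K\|=\max_{j<i}|s_j\cdot\eta_j-rM|$. Section A and the inequalities of Hoeffding and Markov give $P(\mathcal E^c)\le Ce^{-cN}$.

We compare both entropies in (C2) with $\mathbb E[H_0;\mathcal E]$, where
$$H_0=\tfrac12\log\det(2\pi e\sigma^2K)-(n-1)\log2 .$$

### 3. Upper bound on the first entropy

The box $[-\frac12,\frac12)\times[-1,1)^{n-1}$ tiles space under $\Lambda$. Let $U$ be independent and uniform on it. The conditional differential entropy of $Y+U$ is then $H(Y\mid\mathcal F)+(n-1)\log2$.

Set $B=\hat K$ if $\hat K\succeq c_0M/2$, and $B=M\,\mathrm{Id}$ otherwise. Bound this entropy by the cross-entropy with a Gaussian of mean $\frac{1-r}2A^Ts$ and covariance $\sigma^2B$:
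$$H(Y\mid\mathcal F)+(n-1)\log2\le\tfrac12\mathbb E\big[\log\det(2\pi\sigma^2B)+\operatorname{tr}B^{-1}K\big]+Cn/M .$$
The last term accounts for $U$. On $\mathcal E$, the eigenvalues of $B^{-1}K$ are at least $2/3$, so
$$\operatorname{tr}B^{-1}K-n-\log\det B^{-1}K\le C\|K-\hat K\|_F^2/M^2 .$$
On $\mathcal E^c$, the expression under the expectation is at most $CN\log M$. Therefore
$$H(Y\mid\mathcal F)\le\mathbb E[H_0;\mathcal E]+C/\alpha .\tag{C3}$$

### 4. Lower bound on the second entropy

Fix $A$ in $\mathcal E$. The entries $s^\mu$ of the remaining clean column are independent, with means
$$\epsilon_\mu=\hat\xi_i\tanh\Big(\frac{\hat\beta}N\sum_{j\ne i}\hat\xi_js_j^\mu\Big),\qquad\sum_\mu\epsilon_\mu^2\le\|A\|^2/N\le C\alpha .$$
Put $u_\mu=K^{-1/2}A_\mu$. Then $\sum_\mu u_\mu u_\mu^T=\mathrm{Id}$ and $|u_\mu|^2\le C/\alpha$. Given $s$, the standardized version of $Y$ is
$$Z=Z(Y)=\sum_\mu s^\mu\varphi_\mu u_\mu,\qquad\varphi_\mu=(r-\chi^\mu)/(2\sigma).$$
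Let $L(t)=\mathbb Ee^{t\varphi_\mu}$. In this section, $\delta$ is a small constant depending only on $r$.

**A weighted collision probability.** Let $g$ be a standard Gaussian vector in $\mathbb R^n$. Define $\mathcal G=\{g:\max_\mu|u_\mu\cdot g|\le\delta\}$ and
$$F(z)=\mathbb E_g[e^{g\cdot z};g\in\mathcal G]=e^{|z|^2/2}P(g+z\in\mathcal G).$$
Both $u_\mu\cdot g$ and $u_\mu\cdot Z$ are subgaussian with variance proxy $C/\alpha$. Each of $g$ and $Z$ therefore lies outside $\mathcal G/2$ with probability at most $2Me^{-c\delta^2\alpha}\le M^{-5}$. By symmetry, $F\ge P(\mathcal G)\ge1/2$ everywhere. Since $|Z|^2\le CM$ and $\mathbb E|Z|^2=n$,
$$\mathbb E\log F(Z)\ge n/2-CM^{-4}.$$
Let $P_s$ be the law of $Y$ given $s$. Jensen's inequality, applied to $\log[P_s(Y)F(Z)]$, gives
$$H(Y\mid s)\ge\frac n2-CM^{-4}-\log\mathbb E_s\sum_{Y\in\Lambda}P_s(Y)^2F(Z(Y)).\tag{C4}$$

**Fourier representation.** Apply Parseval's identity on $\mathbb Z^n$ to $P_s(Y)e^{g\cdot Z/2}$. At frequency $\vartheta$, its transform has squared modulus $\prod_\mu|L(s^\mu t_\mu)|^2$, where
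$$t_\mu=u_\mu\cdot\zeta,\qquad\zeta=x+\mathrm i\theta,\qquad x=g/2,\qquad\theta=\sigma K^{1/2}\vartheta .$$
Averaging over $s$ turns this into $\prod_\mu\Gamma_\mu(t_\mu)$, with
$$\Gamma_\mu(t)=\tfrac{1+\epsilon_\mu}2|L(t)|^2+\tfrac{1-\epsilon_\mu}2|L(-t)|^2 .$$
The transform is invariant under $\vartheta\mapsto\vartheta+\pi k$ for integer vectors $k$ with even sum. Its squared integral over the torus is thus $2^{n-1}$ times that over $\mathcal D$. After changing variables, (C4) becomes
$$H(Y\mid s)\ge H_0-\log W-CM^{-4},\qquad W=\pi^{-n}\iint e^{-2|x|^2}\prod_\mu\Gamma_\mu(t_\mu)\,dx\,d\theta .\tag{C5}$$
Write $t_\mu=t_\mu'+\mathrm it_\mu''$. The integral is restricted to $\vartheta\in\mathcal D$ and $|t'_\mu|\le\delta/2$ for all $\mu$. We show that $\log W\le CN/\alpha^2$.

**High frequencies.** The variable $\varphi_\mu$ takes two values at distance $1/\sigma$. If $p$ is the probability of one of them after tilting by $e^{t'\varphi_\mu}$, then
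$$|L(t)|^2=L(t')^2\big[1-4p(1-p)\sin^2(t''/2\sigma)\big].$$
For small $\delta$ and $|t'|\le\delta/2$, this implies
$$\Gamma_\mu(t)\le\exp\big[\tfrac32t'^2-\sigma^2\sin^2(t''/2\sigma)\big].\tag{C6}$$
We have $t''_\mu=\sigma A_\mu\cdot\vartheta$, $\sum_\mu t_\mu'^2=|x|^2$ and $\det K\le M^n$. Integrating over $x$ shows that the region $|\vartheta|^2\ge C_1/\alpha$ contributes at most $\Omega\le e^{-N}$ to $W$.

**Low frequencies.** In the remaining region, $|\theta|^2\le C_2N$. Set $\rho_\mu(t)=\log\Gamma_\mu(t)-\operatorname{Re}t^2$, and give $\zeta$ the complex Gaussian density $\pi^{-n}e^{-|\zeta|^2}$. Since $\sum_\mu\operatorname{Re}t_\mu^2=|x|^2-|\theta|^2$, the remaining contribution is the expectation of $\exp\sum_\mu\rho_\mu(t_\mu)$ restricted to this region.

Let $\bar t$ be the radial projection of $t$ onto the disc of radius $\delta$, and put $R=\sum_\mu\rho_\mu(\bar t_\mu)$. We first bound $\mathbb Ee^{2R}$, and then remove the truncation.

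On the disc,
$$\log|L(t)|^2=\operatorname{Re}t^2+\psi_3(t)+\psi_4(t).$$
Here $\psi_3$ and $\psi_4$ are the real parts of an odd and an even holomorphic function, vanishing at zero to orders at least three and four. Thus
$$\rho_\mu=\psi_4+\log(\cosh\psi_3+\epsilon_\mu\sinh\psi_3)=\psi_4+\epsilon_\mu\psi_3+O(|t|^6),$$
$$|\nabla\rho_\mu|\le C(|t|^3+|\epsilon_\mu||t|^2).$$
The law of $\bar t_\mu$ is rotation invariant, so both $\psi_3(\bar t_\mu)$ and $\psi_4(\bar t_\mu)$ have mean zero. This cancellation is the source of the exponent three:
$$\mathbb ER\le C\sum_\mu|u_\mu|^6\le CM/\alpha^3=CN/\alpha^2 .$$

Let $V=\sum_\mu(|\bar t_\mu|^6+\epsilon_\mu^2|\bar t_\mu|^4)$. The map $\zeta\mapsto(t_\mu)_\mu$ is an isometry, and radial projection is a contraction. With constants independent of $\delta$, we therefore have
$$|\nabla R|^2\le CV,\qquad|\nabla V|^2\le72\delta^2V,\qquad\mathbb EV\le C(M/\alpha^3+1/\alpha)\le CN/\alpha^2 .$$
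By (A4), $\mathbb Ee^{2R}\le e^{2\mathbb ER}\,\mathbb Ee^{C_3V}$. Choose $\delta$ with $144C_3\delta^2\le1/2$. A second application of (A4), followed by Jensen's inequality, gives
$$\mathbb Ee^{C_3V}\le e^{C_3\mathbb EV}\big(\mathbb Ee^{C_3V}\big)^{1/2}.$$
As $V$ is bounded, we conclude that
$$\log\mathbb Ee^{2R}\le2\mathbb ER+2C_3\mathbb EV\le CN/\alpha^2 .\tag{C7}$$

**Removing the truncation.** In the low-frequency region, let $\mathcal I=\{\mu:|t_\mu|>\delta\}$. For $\mu\in\mathcal I$ we have $|t_\mu''|\ge\delta/2\ge|t'_\mu|$, so $|\mathcal I|\le C_4N$ with $C_4=4C_2/\delta^2$. For these indices, (C6) gives $\rho_\mu(t_\mu)\le\frac32t_\mu''^2$, while $|\rho_\mu(\bar t_\mu)|\le C\delta^3\le\frac12t_\mu''^2$. Hence
$$\sum_\mu\rho_\mu(t_\mu)\le R+2\sum_{\mu\in\mathcal I}t_\mu''^2 .$$
Separating the case $\mathcal I=\emptyset$ and using Cauchy–Schwarz, we obtain
$$W\le e^{-N}+(\mathbb Ee^{2R})^{1/2}(1+\Xi^{1/2}),\tag{C8}$$
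$$\Xi=\sum_{1\le|\mathcal I|\le C_4N}\mathbb E\Big[e^{4\sum_{\mu\in\mathcal I}t_\mu''^2};\ \min_{\mu\in\mathcal I}|t''_\mu|\ge\delta/2\Big].$$

Fix a set $\mathcal I$ of size $k$. The covariance of the Gaussian vector $(t_\mu'')_{\mu\in\mathcal I}$ has trace at most $Ck/\alpha$. By (A3), its norm is at most $1/(4\lambda_k)$, where $\lambda_k=cM/(N+k\ell_k)$. Consequently,
$$\mathbb E\exp\Big(\lambda_k\sum_{\mu\in\mathcal I}t_\mu''^2\Big)\le e^{C\lambda_kk/\alpha}.$$
For $k\le C_4N$ and large $C_0$,
$$\ell_k/\lambda_k\le C(\log N+\log^2\alpha)/\alpha\le\delta^2/88 .$$
The term of $\Xi$ indexed by $\mathcal I$ is therefore at most
$$e^{C\lambda_kk/\alpha-(\lambda_k-4)k\delta^2/4}\le e^{-\lambda_kk\delta^2/8}\le e^{-11k\ell_k}.$$
There are at most $e^{k\ell_k}$ sets of size $k$, and $k\ell_k\ge\log M$. Thus $\Xi\le M^{-9}$.

Equations (C7) and (C8) now give $\log W\le CN/\alpha^2$. Average (C5) over $A$, using that entropy is nonnegative on $\mathcal E^c$:
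$$H(Y\mid A,s)\ge\mathbb E[H_0;\mathcal E]-CN/\alpha^2 .$$
Together with (C1)–(C3), this proves (4).

### 5. Consequences for the two tasks

Independence of the examples gives $\sum_\mu I(s^\mu;\mathbf J)\le I(S;\mathbf J)$.

If a list is independent of $s^\mu$, then (A1) gives $\mathbb E\exp(cN\max_{v\in\mathcal L}m_\mu(v)^2)\le2M$. For a list computed from $\mathbf J$, the variational formula for relative entropy therefore yields
$$cN\,\mathbb E\max_{v\in\mathcal L}m_\mu(v)^2\le I(s^\mu;\mathbf J)+\log(2M).$$
Averaging over $\mu$ proves (5), since $\log(2M)/N\le C\log N/\alpha$.

For retrieval, let $v^\mu$ be the cue and let $h_2$ denote binary entropy. The relative entropy of the teacher with respect to the uniform measure is at most $\hat\beta\,\mathbb E(\hat\xi\cdot s)^2/2N\le C$. Hence $H(s^\mu\mid v^\mu)\ge Nh_2(0.02)-C$. If the corrected cue has mean error rate $d_\mu$, Fano's inequality at each site gives
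$$I(s^\mu;\mathbf J)\ge I(s^\mu;\mathbf J\mid v^\mu)\ge N[h_2(0.02)-h_2(d_\mu)]-C .$$
By concavity, an average error rate of at most $0.01$ forces $I(S;\mathbf J)\ge cMN$. This contradicts (4) when the bracket in (5) is small.

For $r=1$, the information is at most $H(G)$. For the summed matrix, it is at most $N^2\log(2My+1)$. The same arguments give the remaining assertions. ∎

## D. Exact reconstruction

### 1. Cumulants along trees

Let $\mathcal V$ be a set of $2k$ sites. Choose a tree on $\mathcal V$ with $k+1$ leaves and $k-1$ vertices of degree three. Such a tree is obtained from one edge by repeatedly attaching two new leaves to an old leaf. We claim that, given any $S$,
$$\kappa\big(J_e:e\text{ an edge of the tree}\big)=r^{2k}\,[-2(1-r^2)]^{k-1}\sum_\mu\prod_{i\in\mathcal V}s_i^\mu .\tag{D1}$$

Cumulants add over examples, so consider one example. The Leonov–Shiryaev formula [19] expresses the joint cumulant of the edge products $\eta_i\eta_j$ as a sum over partitions of the half-edges. Only partitions that connect all the edges occur, and each contributes the product of the cumulants of its blocks.

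A block containing two different sites contributes zero by independence. Splitting the half-edges at one site disconnects the tree. The only surviving partition therefore has one block per site. A leaf contributes $rs_i$, and a vertex of degree three contributes $-2r(1-r^2)s_i$. This proves (D1), and (2) is the case $k=2$.

The cumulant is $M^{2k-1}$ times a fixed polynomial in moments of the variables $J_e/M\in[-1,1]$. Estimate these moments by averages over students. Hoeffding's inequality and rounding show that
$$y\ge C_kM^{4k-2}\log(NM)\tag{D2}$$
students determine every integer $\sum_\mu\prod_{i\in\mathcal V}s_i^\mu$ with $|\mathcal V|\le2k$ even, with probability at least $1-1/(NM)$.

### 2. Proof of Theorem 3

Choose an integer $q>3p$, and let $T$ be the matrix with columns $(s^\mu)^{\otimes q}$. By (B1), $T^TT$ is strictly diagonally dominant, so the columns of $T$ are linearly independent.

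Put $\Delta_j=\operatorname{diag}(s_1^\mu s_j^\mu)$. The entries of $T\Delta_jT^T$ are even moments of order at most $2q+2$, so they are known exactly under (D2) with $k=q+1$. Using the pseudoinverse, we can compute
$$P_j=(T\Delta_jT^T)(TT^T)^+=T\Delta_jT^+ .$$
Since $T^+T=\mathrm{Id}$, for any signs $x_1,\dots,x_j$ the number
$$\operatorname{tr}\prod_{l\le j}\frac{P_1+x_lP_l}2$$
counts the vectors $s_1^\mu s^\mu$ that begin with $(x_1,\dots,x_j)$. Extend prefixes one site at a time and discard those with count zero. At most $M$ survive each step, and the final survivors are the examples up to sign. All operations are rational linear algebra on matrices of polynomial size. ∎

### 3. Proof of Proposition 4

Under the six-body teacher, the vector $(s_is_j)_{i<j}$ has mean zero, identity covariance and the same finite support for every $\hat\xi$. The lattice local limit theorem [20] approximates the law of its $M$-fold sum, with vanishing total variation error, by a discretized Gaussian depending only on these data. The laws of $G$ for different patterns thus merge as $M\to\infty$. For $r=1$, $\mathbf J$ is a function of $G$, which proves the first claim.

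For $0<r<1$, (D2) with $k=3$ gives the empirical sixth moments. By the law of large numbers, their signs equal $\prod_{i\in\mathcal V}\hat\xi_i$ with probability tending to one. Multiplying the signs of two sets that differ by exchanging $i$ and $j$ gives $\hat\xi_i\hat\xi_j$. ∎

### 4. Proof of Proposition 5

Constants here may also depend on the assumed bounds. Fix a student $u$ and a site $i$. Let $w$ be $\beta/N$ times row $i$ of $X^{uT}X^u$. By Section A, with high probability,
$$|w|\le\beta\alpha\|X^u\|/\sqrt M\le C$$
for all $u$ and $i$. Condition on such data.

In run $t$, let $v_t$ be the student's initial weights and let $o_t$ be its new weight at site $i$. Let $b_t\in[-\gamma,\gamma]$ be $\gamma$ times the initial average over students at site $i$. Then
$$\mathbb E[o_t\mid\text{initial weights}]=\Psi(w\cdot v_t+b_t),\qquad\Psi(x)=\mathbb E_g\tanh\big(x+g\sqrt{\beta\alpha+\gamma/y}\big),$$
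where $g$ is a standard Gaussian. Given $n$ runs, minimize the convex matching loss [21]
$$\mathcal R(w')=\frac1n\sum_{t=1}^n\Big[\int_0^{w'\cdot v_t+b_t}\Psi(x)\,dx-o_t\,w'\cdot v_t\Big].$$
Each coordinate of $\nabla\mathcal R(w)$ is an average of independent, bounded, centered variables. Hence $|\nabla\mathcal R(w)|\le C\sqrt{N\log N/n}$ for all $u,i$, with high probability.

On the ball $|w'-w|\le N^{-1/2}$, the argument of $\Psi$ moves by at most one. Since $\Psi'$ is bounded below on bounded intervals,
$$\nabla^2\mathcal R(w')\succeq\frac cn\sum_t\mathbf 1\{|w\cdot v_t|\le4|w|\}\,v_tv_t^T .$$
The indicator vanishes with probability at most $1/16$, and $\mathbb E(e\cdot v_t)^4\le3$ for unit vectors $e$. By Cauchy–Schwarz, each summand has mean $\succeq1/2$. For $n\ge CN^2\log N$, Hoeffding's inequality applied entrywise shows that their average is $\succeq1/4$ for all $u,i$, with high probability.

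The loss is thus strongly convex on this ball. For $n\ge CNM^2\log N$, its minimizer lies inside the ball, within $C|\nabla\mathcal R(w)|\le\beta\alpha/(4M)=\beta/(4N)$ of $w$. Convex minimization to accuracy $\beta/(8N)$ takes polynomial time. Multiplying by $N/\beta$ and rounding gives every off-diagonal entry of row $i$ of $J^u$ exactly. ∎
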